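\documentclass[final]{siamart250211}

\usepackage{mathtools}
\usepackage{cite}
\usepackage{amsfonts,amssymb}
\usepackage{algorithmic}

\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\dist}{\operatorname{d}}
\newcommand{\cay}{\operatorname{cay}}
\newcommand{\zB}{\overline{z}}

\headers{Strong Backward Stability by Storing Gaps}{}
\title{Strong Backward Stability for Unitary Hessenberg and Symmetric
Tridiagonal Eigenproblems by Storing Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An eigensolver for unitary Hessenberg or symmetric tridiagonal matrices is
strongly backward stable if its output is exact for one nearby matrix of the
same kind. It was recently shown that a single turnover of the unitary
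core-chasing algorithm need not have a structured backward error. In this paper
we treat the complete eigenproblem and find that the answer depends on how the
eigenvalues are stored. If they, or their arguments, are returned as
floating-point numbers with unit roundoff $\mu$, then for each fixed $n\geq3$
every algorithm has a worst-case structured backward error of order at least
$\mu^{(2n-3)/(3n-5)}$. If the gaps between them are returned instead, strong
backward stability is attainable in working precision. We give a deterministic,
square-root-free algorithm whose gaps and quadrature weights are exactly those
of a unitary Hessenberg matrix with parameters within $O(n^5\mu)$ of the input.
The matrix is assumed unreduced, $n^7\mu$ small, and overflow and underflow
absent, but no separation of the eigenvalues is needed. The cost is $O(n^2)$
operations times the word length. For symmetric tridiagonal matrices of norm at
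most one the bound is $O(n^3\mu)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Our starting point is a familiar matrix. Wilkinson's symmetric tridiagonal
matrix $W_{21}^+$ has ones on its off-diagonals, and its two largest eigenvalues
differ by less than $10^{-13}$ \cite{wilkinson}. In single precision they round
to the same number. A symmetric tridiagonal matrix with a double eigenvalue has
a zero off-diagonal entry, so no such matrix at distance less than $1$ from
$W_{21}^+$ has the correctly rounded spectrum. The same thing happens for
unitary upper Hessenberg matrices. For both classes, accurate eigenvalues need
not belong to any nearby member of the class.

Following Bunch \cite{bunch}, we call an algorithm \emph{strongly backward
stable} if its output is exact for a nearby input with the same structure. Here
the structure has a concrete meaning. The parameters of the matrix are the
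recurrence coefficients of orthogonal polynomials on the line or the circle, and
its eigenvalues and squared first eigenvector components form a Gauss or
Szeg\H{o} quadrature rule. Strong stability says that the computed rule is the
exact rule of a slightly different recurrence.

The known error analyses give something weaker. For the QR algorithms
\cite{gragg1986,stewart,amvw} and the divide-and-conquer algorithms
\cite{cuppen,graggreichel,gueisenstat,guguzzo}, the stable variants have a
small backward error that is in general a dense matrix. The dqds algorithm
\cite{fernando} has a structured error analysis for each step, which perturbs
both the input and the output of that step. In the MRRR algorithm \cite{dhillon}
different eigenvectors come with different perturbations.

For the unitary core-chasing algorithm of \cite{amvw}, the question was taken up
by Esquivel-Rosado, Aurentz, Barbarino, and Quintana \cite{source}. They derived
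a square-root-free variant, proved it normwise backward stable, and showed that
the nearly-unitary output of a symmetric turnover need not be the exact turnover
of any input. Their example concerns one operation of one algorithm. It leaves
open whether some algorithm solves the whole eigenproblem in a strongly stable
way. We show that none does if it returns its eigenvalues as individual
floating-point numbers, and that there is one that does so by returning their
gaps. We are not aware of an earlier result of either kind for these classes.

Several ingredients have a history. Laurie \cite{laurie} recovered recurrence
coefficients on the real line accurately from weights and differences of nodes,
and Druskin, Borcea, and Knizhnerman \cite{druskin} studied the same inverse
problem under perturbations of the nodes relative to their separations. We need
their point of view in the forward direction, where the gaps and weights can be
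extremely ill conditioned. The idea of regarding the computed roots of a secular
equation as exact for modified coefficients is due to Gu and Eisenstat
\cite{gueisenstat}. Their bound on the modification is absolute, while we need a
relative one. Jakov\v{c}evi\'c Stor, Slapni\v{c}ar, and Barlow \cite{stor}
obtain relative accuracy with the help of extended precision. One could also
separate the eigenvalues of a tridiagonal matrix beforehand by a random
\cite{minami,graf} or deterministic \cite{zhunie} diagonal perturbation, but
resolving the resulting gaps takes a multiple of the target precision.

In Section~\ref{sec:data} we introduce the gap form and show that spectral data
stored in this way determine the matrix accurately. In Section~\ref{sec:dc} we
tear a unitary Hessenberg matrix in two without square roots, using a variable
$z=1+t$ modeled on the one in the symmetric turnover of \cite{source}.

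In Section~\ref{sec:merge} we show how to put the two halves back together. The
main tool is a secular equation solver whose roots are all exact for one small
relative perturbation of the coefficients. It uses neither extended precision
nor a deflation tolerance.

Finally, Section~\ref{sec:stability} contains the main results.
Theorems~\ref{thm:main} and \ref{thm:tri} prove strong backward stability in gap
form, Corollary~\ref{cor:vectors} adds the eigenvectors of the same nearby
matrix, and Theorem~\ref{thm:lower} gives the lower bounds for individually
stored eigenvalues.

\section{Spectral Data in Gap Form}
\label{sec:data}

We use binary floating-point arithmetic with rounding to nearest and unit
roundoff $\mu$, and we assume that there is no overflow or underflow
\cite{higham}. Norms are $2$-norms and logarithms of dimensions and precisions
are to base two. Except in Section~\ref{sec:lower}, the constants in $O(\cdot)$
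are absolute.

\subsection{Core transformations}
A unitary upper Hessenberg matrix with nonnegative subdiagonal factors uniquely
as $U=U_1\cdots U_n$ \cite{gragg1986,amvw}. For $k<n$, the core transformation
$U_k$ differs from the identity only in rows and columns $k$ and $k+1$, where it
has the block
\[
\begin{bmatrix} u_k & -v_k\\ v_k & \overline{u}_k\end{bmatrix},
\qquad |u_k|^2+v_k^2=1 .
\]
The last factor is $U_n=\operatorname{diag}(1,\ldots,1,u_n)$ with $|u_n|=1$.
The parameters can be read from the matrix: $v_k$ is its $k$th subdiagonal entry
and $u_k$ is its $k$th leading principal minor.

We call $U$ \emph{unreduced} if all $v_k>0$. Up to a diagonal unitary
similarity, every unitary Hessenberg matrix is a direct sum of unreduced ones.
For unreduced matrices we use the metric
\[
\dist(U,U')=\max\Big\{\max_k|u_k'-u_k|,\ \max_k|\ln(v_k'/v_k)|\Big\}.
\]
It controls the norm, $\|U-U'\|=O(n\dist(U,U'))$, and it measures errors in the
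subdiagonal in the relative sense. For a real symmetric tridiagonal matrix $T$
with diagonal entries $a_k$ and off-diagonal entries $b_k>0$ we use the same
definitions, with $a_k$ and $b_k$ in place of $u_k$ and $v_k$.

\subsection{Eigenvalues and weights}
An unreduced $U$ has distinct eigenvalues $\lambda_j$, and we can write
$U=V\Lambda V^*$ with $V$ unitary and $V_{1j}=\sqrt{w_j}>0$. The $w_j$ are the
\emph{weights}. If $q_1,\ldots,q_n$ are the columns of $Q=V^*$, then
\begin{equation}\label{eq:krylov}
[\,q_1,\Lambda q_1,\ldots,\Lambda^{n-1}q_1\,]
=Q\,[\,e_1,Ue_1,\ldots,U^{n-1}e_1\,].
\end{equation}
The last factor is upper triangular with diagonal entries
$r_k=v_1\cdots v_{k-1}$. Conversely, any distinct unimodular $\lambda_j$ and
positive $w_j$ with sum one determine a unique unreduced $U=Q^*\Lambda Q$
through the QR factorization \eqref{eq:krylov}. Positive weights with a
different sum are always understood to be normalized.

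Let $\chi$ be the characteristic polynomial of $U$. Cramer's rule gives the
first of the following identities, and its residue at $\lambda_j$ gives the
second,
\begin{equation}\label{eq:corner}
e_n^T(\lambda I-U)^{-1}e_1=\frac{v_1\cdots v_{n-1}}{\chi(\lambda)},
\qquad
V_{nj}\sqrt{w_j}\prod_{l\neq j}(\lambda_j-\lambda_l)=v_1\cdots v_{n-1}.
\end{equation}
All of this holds for $T$ as well, with real $\lambda_j$.

The next lemma is a version of the conditioning results in
\cite{laurie,druskin} that covers the circle and the eigenvectors. Its proof
uses the classical determinant formulas for orthogonal polynomials.

\begin{lemma}[Conditioning of the Inverse Problem]\label{lem:inverse}
Let the spectral data of the unreduced matrices $U$ and $U'$ satisfy
\[
|\lambda_j'-\lambda_j|\leq\delta,\qquad
\left|\frac{\lambda_j'-\lambda_l'}{\lambda_j-\lambda_l}-1\right|\leq\delta
\quad(j\neq l),\qquad
\left|\frac{w_j'}{w_j}-1\right|\leq\eta .
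\]
If $\tau=n^2\delta+n\eta$ is sufficiently small, then
\[
\dist(U,U')=O(\tau),\qquad \|V-V'\|=O(\sqrt n\,\tau).
\]
The same holds for symmetric tridiagonal matrices of norm $O(1)$.
\end{lemma}
\begin{proof}
Let $\psi_k=q_1\wedge\cdots\wedge q_k$. This is the unit vector whose entries
$\psi_k(J)$, $|J|=k$, are the maximal minors of the first $k$ columns of $Q$. By
\eqref{eq:krylov} and the Vandermonde determinant,
\[
r_1\cdots r_k\,\psi_k(J)
=\prod_{j\in J}\sqrt{w_j}\prod_{l,j\in J,\ l<j}(\lambda_j-\lambda_l).
\]
The perturbation multiplies the right-hand side by $1+O(\tau)$ for every $J$.
Taking norms shows the same for $r_1\cdots r_k$. It then follows for every
$\psi_k(J)$ and for
$v_k=(r_1\cdots r_{k+1})(r_1\cdots r_{k-1})/(r_1\cdots r_k)^2$. The
Cauchy--Binet formula for the leading minors of $Q^*\Lambda Q$ reads
\[
u_k=\sum_{|J|=k}|\psi_k(J)|^2\prod_{j\in J}\lambda_j,
\]
so $u_k'-u_k=O(\tau)$.

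For every vector $y$ we have $q_k^*y=\psi_k^*(\psi_{k-1}\wedge y)$, where
$\psi_0=1$. Since $\|\psi\wedge y\|\leq\|\psi\|\,\|y\|$ for every $\psi$,
\[
\|q_k'-q_k\|\leq\|\psi_k'-\psi_k\|+\|\psi_{k-1}'-\psi_{k-1}\|=O(\tau).
\]
This gives the bound on $V$. In the tridiagonal case the bound on the diagonal
follows from $a_k=q_k^*\Lambda q_k$.
\end{proof}

\subsection{A change of variables}
Lemma~\ref{lem:inverse} tells us what to store. Real \emph{nodes}
$x_1<\cdots<x_n$ are in \emph{gap form} if one of the two end nodes and the gaps
$x_{j+1}-x_j$ are given as floating-point numbers. The other nodes are the exact
sums that these numbers define. Any difference of two nodes can then be computed
with relative error $O(n\mu)$, however small it is.

For tridiagonal matrices the nodes are the eigenvalues. For unitary matrices we
store one more floating-point number $r$ and put
\[
\lambda_j=\rho\,\cay(x_j),\qquad \rho=\cay(r),\qquad
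\cay(x)=\frac{1+ix}{1-ix}.
\]
Together with $n$ positive floating-point weights, these data define an exactly
unitary Hessenberg matrix. Differences of eigenvalues are given by
\begin{equation}\label{eq:chord}
\cay(x)-\cay(p)=\frac{2i(x-p)}{(1-ix)(1-ip)},
\end{equation}
and their squared moduli involve no square roots.

We say that the nodes $x_j'$ are \emph{$\delta$-close} to the nodes $x_j$ if
$|x_j'-x_j|\leq\delta(1+|x_j|)$ and corresponding gaps differ by a relative
amount at most $\delta$. By \eqref{eq:chord}, the eigenvalues then satisfy the
hypotheses of Lemma~\ref{lem:inverse} with $O(\delta)$ in place of $\delta$.

\section{The Unitary Divide-and-Conquer Algorithm}
\label{sec:dc}

This section is in exact arithmetic. It gives a rational variant of the
splitting of Gragg and Reichel \cite{graggreichel}.

\subsection{Tearing and gluing}
Let $U_L$ and $U_R$ be unreduced, of orders $k$ and $m-k$. Call a pair $(z,v)$
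\emph{admissible} if $v>0$ and $|z|^2+v^2=2\re(z)$, or equivalently
$|1-z|^2+v^2=1$. For such a pair define
\[
y=ze_k-ve_{k+1},\qquad R=I-yy^*/\zB,\qquad
G(U_L,U_R,z,v)=(U_L\oplus I)\,R\,(I\oplus U_R).
\]

\begin{lemma}[Gluing]\label{lem:glue}
The matrix $G(U_L,U_R,z,v)$ is unitary, upper Hessenberg and unreduced. Its
subdiagonal consists of that of $U_L$, then $v$, then that of $U_R$. Its other
parameters are
\begin{equation}\label{eq:glue}
u_j=u_j^L\quad(j<k),\qquad u_k=(1-z)u_k^L,\qquad
u_{k+j}=-(z/\zB)\,u_k^Lu_j^R\quad(j\geq1).
\end{equation}
\end{lemma}
\begin{proof}
Since $\|y\|^2=z+\zB$, the matrix $R$ is unitary and $\det R=-z/\zB$. It acts
only on coordinates $k$ and $k+1$, with $R_{kk}=1-z$ and $R_{k+1,k}=v$. Thus $G$
is a descending product of core transformations and has the stated subdiagonal.
Its first $k-1$ columns are those of $U_L\oplus I$. For $j\geq k$, its leading
$j\times j$ submatrix is the product of the leading submatrices of the three
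factors. Taking determinants gives \eqref{eq:glue}.
\end{proof}

To tear a given $U$ at position $k$, choose a sign $\sigma=\pm1$ and put
\begin{equation}\label{eq:tear}
t=-\sigma u_k,\qquad z=1+t,\qquad \omega=-\sigma\zB/z .
\end{equation}
Let $U_L$ have the parameters $u_1,\ldots,u_{k-1},\sigma$, let $U_R$ have the
parameters $\omega u_{k+1},\ldots,\omega u_m$, and keep the corresponding $v_j$.
The pair $(z,v_k)$ is admissible, and $U=G(U_L,U_R,z,v_k)$ by \eqref{eq:glue}.
We choose $\sigma$ so that $\re(t)\geq0$. There is then no cancellation in $z$,
and the second formula for $z$ used in \cite{source} is not needed.

\subsection{The secular equation}
Let $\kappa_j=\rho\cay(p_j)$ be the eigenvalues of $W=U_L\oplus U_R$. We call
the $p_j$ \emph{poles}, and we call a pole left or right according to the block
it comes from. With $j$ also labeling the corresponding column of $V_L$ or
$V_R$, define
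\begin{equation}\label{eq:gamma}
\gamma_j=
\begin{cases}
z\kappa_j\overline{(V_L)_{kj}}, & p_j\text{ left},\\
-v\,(V_R)_{1j}, & p_j\text{ right},
\end{cases}
\qquad c_j=|\gamma_j|^2 .
\end{equation}
The left $c_j$ sum to $|z|^2$ and the right $c_j$ sum to $v^2$.

\begin{lemma}[Secular Equation]\label{lem:secular}
Suppose that the real number $x$ is not a pole and satisfies
\begin{equation}\label{eq:secular}
\sum_{j=1}^m\frac{\beta_j}{p_j-x}=\alpha,
\qquad\text{where}\quad
\beta_j=c_j(1+p_j^2),\quad \alpha=2\im(z)+\sum_{j=1}^mc_jp_j .
\end{equation}
Then $\lambda=\rho\cay(x)$ is an eigenvalue of $G(U_L,U_R,z,v)$. An eigenvector
and its first entry are
\begin{equation}\label{eq:vector}
(V_L\oplus V_R)\Big(\frac{\gamma_j}{\kappa_j-\lambda}\Big)_j
\qquad\text{and}\qquad
z\,v_1\cdots v_{k-1}\,\overline{\lambda/\chi_L(\lambda)},
\end{equation}
where $\chi_L$ is the characteristic polynomial of $U_L$. Up to a factor
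independent of $\lambda$, the weight of $\lambda$ is
\begin{equation}\label{eq:weight}
\Big(\prod_{p_j\ \mathrm{left}}|\kappa_j-\lambda|^2\cdot
\sum_{j=1}^m\frac{c_j}{|\kappa_j-\lambda|^2}\Big)^{-1}.
\end{equation}
\end{lemma}
\begin{proof}
A direct calculation gives
\[
\frac{\kappa_j}{\kappa_j-\lambda}
=\frac12-\frac i2\,\frac{1+p_jx}{p_j-x}
=\frac12-\frac i2\Big(\frac{1+p_j^2}{p_j-x}-p_j\Big).
\]
Multiply by $c_j$ and sum. Since $\sum c_j=2\re(z)$, equation
\eqref{eq:secular} says that $q=(W-\lambda I)^{-1}y$ satisfies $y^*Wq=\zB$.
Hence $RWq=Wq-y=\lambda q$, and $(U_L\oplus I)q$ is an eigenvector of $G$. This
is the vector in \eqref{eq:vector}. Its first entry is
$z\,e_1^TU_L(U_L-\lambda I)^{-1}e_k$. The adjoint of $U_L(U_L-\lambda I)^{-1}$
is $\lambda(\lambda I-U_L)^{-1}$, so \eqref{eq:corner} gives the stated value.
Normalizing the vector gives \eqref{eq:weight}.
\end{proof}

\subsection{Connection to symmetric tridiagonal matrices}
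\label{sec:tri}
For $T$ we use Cuppen's splitting \cite{cuppen},
\[
T=T_L\oplus T_R-yy^T,\qquad y=\sqrt{b_k}\,(e_k-e_{k+1}),
\]
which adds $b_k$ to the two adjacent diagonal entries. The poles
$\kappa_j=p_j$ are the eigenvalues of $W=T_L\oplus T_R$, and
$\gamma=(V_L\oplus V_R)^Ty$. The secular equation has $\beta_j=c_j=\gamma_j^2$
and $\alpha=1$. A root $\lambda=x$ has the eigenvector $(W-xI)^{-1}y$, whose
first entry is $-y_kb_1\cdots b_{k-1}/\chi_L(x)$. Therefore \eqref{eq:weight}
holds without change. Only $b_k$, and not its square root, appears in the $c_j$.

\section{A Square-Root-Free Merge}
\label{sec:merge}

We now compute the spectral data of a block from those of its halves in
floating-point arithmetic. The usual deflation of small weights and close poles
is not available, because it makes large relative changes in the quantities
that appear in Lemma~\ref{lem:inverse}. In this section the two halves have $m$
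nodes in total, all lying in $[-K,K]$ for a power of two $K\geq1$.

\subsection{Interleaving the poles}
\label{sec:interleave}
The distance between a left node and a right node may be lost to cancellation.
We do not need its true value, only one that is consistent with slightly
perturbed gaps in each half.

Start at the point $-2K$, and let $d_L$ and $d_R$ be the computed distances to
the first node of each list. If $d_L\leq d_R$, advance by $d_L$ and record a
left pole. Then replace $d_R$ by $\fl(d_R-d_L)$, or by $\mu d_R$ if $d_R=d_L$,
and replace $d_L$ by the next gap of the left list. If $d_R<d_L$, do the same
with the roles exchanged. When one list is exhausted, advance by the remaining
distance and then by the remaining gaps of the other list.

\begin{lemma}[Interleaving]\label{lem:interleave}
If $m\mu$ is sufficiently small, this procedure gives poles $p_1<\cdots<p_m$
whose gaps are floating-point numbers. The left and right poles are
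$O(mKu)$-close to the given left and right nodes, with $u=\mu$.
\end{lemma}
\begin{proof}
Every advance is a positive floating-point number. Consider the exact sum of
$d_R$ and the advances made since the last right pole. Initially it equals the
current gap of the right list. Each left pole changes it by at most $\mu d_R$,
and hence by a relative amount at most $\mu$. So every right gap changes by a
factor $1+O(m\mu)$. The distance from $-2K$ to the first node changes by
$O(mK\mu)$, including the error made in computing it. All positions therefore
change by $O(mK\mu)$. The left list is treated in the same way.
\end{proof}

\subsection{Removing the cancellation}
Now let $\alpha$ and $\beta_1,\ldots,\beta_m$ be any positive floating-point
numbers. The equation $\sum\beta_j/(p_j-x)=\alpha$ has roots
\begin{equation}\label{eq:interlace}
x_1<p_1<x_2<p_2<\cdots<x_m<p_m .
\end{equation}
If the roots are found independently, each is exact for its own perturbation of
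the $\beta_j$. To obtain a common perturbation we find them from left to right
and divide out each one as we go, in the spirit of shifting and deflating in
dqds \cite{fernando}. Every equation to be solved then sets a sum of positive
terms equal to a positive number.

Write $g_i=p_{i+1}-p_i$. The computed roots are the real numbers defined by
positive floating-point numbers $s_0,\ldots,s_{m-1}$ through
\begin{equation}\label{eq:offsets}
p_1-x_1=s_0,\qquad
x_{i+1}-p_i=\frac{g_is_i}{1+s_i},\qquad
p_{i+1}-x_{i+1}=\frac{g_i}{1+s_i}.
\end{equation}
They satisfy \eqref{eq:interlace} automatically. Every $|p_j-p_i|$ and
$|p_j-x_i|$ is a sum of positive terms, and is always evaluated that way, with
relative error $O(m\mu)$.

\begin{algorithm}[htbp]
\caption{Secular Equation Without Cancellation}
\label{alg:secular}
\begin{algorithmic}
\REQUIRE positive $g_1,\ldots,g_{m-1}$, $\beta_1,\ldots,\beta_m$, $\alpha$
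\STATE find $s_0$ from
$h_0(s):=\sum_j\beta_j/((p_j-p_1)+s)=\alpha$
\STATE $f_j^{(1)}=\beta_j/(p_j-x_1)$ for all $j$
\FOR{$i=1,\ldots,m-1$}
\STATE find $s_i$ from
$h_i(s):=\displaystyle\sum_{j>i}
\frac{f_j^{(i)}g_is}{g_i+(1+s)(p_j-p_{i+1})}=f_i^{(i)}$
\STATE $f_j^{(i+1)}=f_j^{(i)}(p_j-p_i)/(p_j-x_{i+1})$ for $j>i$
\ENDFOR
\RETURN $s_0,\ldots,s_{m-1}$
\end{algorithmic}
\end{algorithm}

The scalar equations in Algorithm~\ref{alg:secular} are solved by bisection on
the ordered set of floating-point numbers, until the bracket consists of two
neighbors. Initial brackets come from the bounds
\[
\beta_1/s\leq h_0(s)\leq\sum_j\beta_j/s,\qquad
f_{i+1}^{(i)}s\leq h_i(s)\leq\sum_{j>i}f_j^{(i)}s,
\]
widened by a factor of two at each end.

\begin{theorem}[Componentwise Backward Stability of
Algorithm~\ref{alg:secular}]\label{thm:secular}
If $m^2\mu$ is sufficiently small, there are numbers
$\widehat\beta_j=\beta_j(1+O(m^2\mu))$ such that the computed $x_1,\ldots,x_m$
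are exactly the roots of $\sum_j\widehat\beta_j/(p_j-x)=\alpha$.
\end{theorem}
\begin{proof}
Each $h_i$ is evaluated with relative error $O(m\mu)$ and satisfies
$|sh_i'(s)|\leq h_i(s)$. Its values at neighboring floating-point numbers thus
differ by a factor $1+O(\mu)$, and bisection leaves a relative residual
$O(m\mu)$. Writing $\approx$ for equality up to a factor $1+O(m\mu)$, the
computed quantities satisfy $\sum_jf_j^{(1)}\approx\alpha$ and
\begin{equation}\label{eq:stages}
f_j^{(i)}\approx f_j^{(i+1)}\,\frac{p_j-x_{i+1}}{p_j-p_i}\quad(j>i),
\qquad
f_i^{(i)}\approx\sum_{j>i}f_j^{(i)}\,\frac{x_{i+1}-p_i}{p_j-x_{i+1}} .
\end{equation}
Using the computed roots, define $F_j^{(i)}$ by the partial fraction expansion
\[
\phi_i(x)=-\alpha\,\frac{\prod_{l>i}(x-x_l)}{\prod_{l\geq i}(x-p_l)}
=\sum_{j\geq i}\frac{F_j^{(i)}}{p_j-x}.
\]
By \eqref{eq:interlace} all $F_j^{(i)}$ are positive, and the behavior at
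infinity gives $\sum_jF_j^{(i)}=\alpha$. We have
$\phi_i(x)=\phi_{i+1}(x)(x-x_{i+1})/(x-p_i)$ and $\phi_i(x_{i+1})=0$. These two
facts say that the $F_j^{(i)}$ satisfy both relations in \eqref{eq:stages}
exactly.

The relations express stage $i$ in terms of stage $i+1$, linearly and with
positive coefficients. Relative errors therefore only add from one stage to the
next. With $\nu=f_m^{(m)}/F_m^{(m)}$, downward induction on $i$ gives
\[
f_j^{(i)}=\nu F_j^{(i)}\exp\big(O((m-i)m\mu)\big),\qquad j\geq i .
\]
Summing over $j$ at $i=1$ shows that $\nu=1+O(m^2\mu)$. Hence
$\widehat\beta_j=F_j^{(1)}(p_j-x_1)$ equals $\beta_j(1+O(m^2\mu))$. Finally,
\[
\sum_j\frac{\widehat\beta_j}{p_j-x}-\alpha=(x-x_1)\phi_1(x),
\]
which vanishes at every computed root.
\end{proof}

If $\alpha<0$ we apply the algorithm after the reflection $x\mapsto-x$. In
either case one root lies outside $[p_1,p_m]$, and we store the end node at the
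opposite end. Algorithm~\ref{alg:merge} collects the steps of a merge. Its
formula for the left $c_j$ comes from \eqref{eq:corner}, and all squared
distances on the circle are evaluated by \eqref{eq:chord}.

\begin{algorithm}[htbp]
\caption{Square-Root-Free Merge}
\label{alg:merge}
\begin{algorithmic}
\REQUIRE nodes in gap form and weights $w_j$ of both halves, $z$, $v^2$
\STATE interleave the nodes to obtain the poles $p_j$
\STATE left $c_j$: proportional to
$(w_j\prod_{p_l\ \mathrm{left},\,l\neq j}|\kappa_j-\kappa_l|^2)^{-1}$, with sum
$|z|^2$
\STATE right $c_j$: proportional to $w_j$, with sum $v^2$
\STATE compute $\beta_j$ and $\alpha$ from \eqref{eq:secular}; if
$|\alpha|<\mu$, set $\alpha=\mu$
\STATE find the roots $x_i$ by Algorithm~\ref{alg:secular}
\STATE compute each gap between roots as a sum of two offsets from
\eqref{eq:offsets}
\STATE compute the end root that lies in $[p_1,p_m]$
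\STATE compute the weights from \eqref{eq:weight} and normalize them
\RETURN the end root, the gaps and the weights
\end{algorithmic}
\end{algorithm}

\subsection{The complete algorithm}
\label{sec:complete}
We tear $U$ in the middle by \eqref{eq:tear} and continue recursively down to
blocks of order one. The blocks form a binary tree of height
$H=\lceil\log n\rceil$. A leaf with parameter $u$ has weight one. With
$\xi=\overline\rho u$, its node is $\im(\xi)/(1+\re(\xi))$ if $\re(\xi)\geq0$,
and $(1-\re(\xi))/\im(\xi)$ otherwise. We then merge upward.

To keep the poles bounded, $-\rho$ must stay away from the eigenvalues of the
blocks being merged. Let $M$ be the power of two with $nH\leq M<2nH$, and put
$K=8M$. The $2M+1$ candidates $\rho_l=\cay(l/M)$, $|l|\leq M$, are at least
$1/M$ apart. We make passes $h=1,\ldots,H$. Before pass $h$ we have approximate
eigenvalues of all blocks of height less than $h$, from the leaves and the
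earlier passes. There are at most $nH\leq M$ of them, since blocks of equal
height are disjoint. For each one we discard the candidate for which $-\rho_l$
is nearest to it. Any remaining candidate $\rho$ has $-\rho$ at distance at
least $1/(3M)$ from all of them, allowing for rounding. With this $\rho$, pass
$h$ starts again from the leaves and computes the data of all blocks of height
at most $h$. The output is the result of pass $H$.

For a tridiagonal matrix there is no $\rho$. We make a single pass with the
formulas of Section~\ref{sec:tri}.

\section{Numerical Stability}
\label{sec:stability}

The data computed for a block define a matrix exactly, and each merge is
analyzed relative to the matrices defined by its own input. We never compare
computed gaps or weights with those of $U$, from which they may differ
completely.

\subsection{Stability of a merge}
Define the exact blocks and the exact values of $z$ by tearing $U$ in exact
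arithmetic, using the signs $\sigma$ chosen by the algorithm. The computed $z$
has modulus at least one, so the error in $\omega$ is at most twice the error in
$u_k$, plus $O(\mu)$. An error $\epsilon$ in the parameters $u_j$ thus becomes at
most $3\epsilon+O(\mu)$ at the next level. If the input errors are $O(\mu)$, all
computed $u_j$ and $z$ have errors $O(3^H\mu)=O(n^2\mu)$, and every exact $z$
has $|z|\geq1/2$. Tearing does not change the stored $v_j^2$.

\begin{lemma}[Stability of Algorithm~\ref{alg:merge}]\label{lem:merge}
Let $2\leq m\leq n\leq K$ and $\eta=(m^2K+n^2)\mu$, with $K\eta$ sufficiently
small. Suppose the input data define $U_L'$ and $U_R'$ and have their nodes in
$[-K,K]$. Let $(z,v)$ be admissible with $|z|\geq1/2$, and let $z$ and $v^2$ be
supplied with relative errors $O(n^2\mu)$. Then the output defines a matrix $U'$
with
\[
\dist\big(U',G(U_L',U_R',z,v)\big)=O(K\eta).
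\]
\end{lemma}
\begin{proof}
Let $c_j$, $\beta_j$ and $\alpha$ be the exact values that belong to the
interleaved poles, the input weights, and $(z,v)$. Differences of poles are
computed with relative error $O(m\mu)$. The poles themselves are $O(K)$ and are
computed with absolute error $O(mK\mu)$, so $1+p_j^2$ has relative error
$O(mK\mu)$. Each $c_j$ is obtained by normalizing products of $O(m)$ such
factors. Thus $c_j$ and $\beta_j$ are computed with relative error $O(\eta)$.
Since $\sum c_j\leq4$, the value $\widehat\alpha$ passed to
Algorithm~\ref{alg:secular} is $\alpha+O(K\eta)$.

By Theorem~\ref{thm:secular} there are $\widehat c_j=c_j(1+O(\eta))$ such that
the computed roots solve
\begin{equation}\label{eq:perturbed}
\sum_j\frac{\widehat c_j(1+p_j^2)}{p_j-x}=\widehat\alpha
\end{equation}
exactly. We now construct a unitary Hessenberg matrix with this secular
equation. Let $C_L=|z|^2(1+O(\eta))$ and $C_R=v^2(1+O(\eta))$ be the sums of the
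left and right $\widehat c_j$, and put
\[
\zeta=\frac{C_L+C_R}{2}+\frac i2\Big(\widehat\alpha-\sum_j\widehat c_jp_j\Big),
\qquad \nu=\frac{C_L}{|\zeta|^2},\qquad
\widehat z=\nu\zeta,\qquad \widehat v=\sqrt{\nu C_R}.
\]
Then $|\widehat z|^2=\nu C_L$ and $2\re(\widehat z)=\nu(C_L+C_R)$, so
$(\widehat z,\widehat v)$ is admissible. Moreover $\zeta=z+O(K\eta)$, and
therefore $\nu$, $\widehat z/z$ and $\widehat v/v$ are all $1+O(K\eta)$.

Let $\widehat U_R$ be defined by the right poles with weights
$\widehat c_j/C_R$. Let $\widehat U_L$ be defined by the left poles with weights
proportional to $w_jc_j/\widehat c_j$. By \eqref{eq:corner}, the last row of its
eigenvector matrix has squared moduli $\widehat c_j/C_L$. The coefficients
\eqref{eq:gamma} of
\[
\widehat G=G(\widehat U_L,\widehat U_R,\widehat z,\widehat v)
\]
are then $\nu\widehat c_j$, and its secular equation is \eqref{eq:perturbed}
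multiplied by $\nu$. By Lemma~\ref{lem:secular}, the $m$ computed roots are
exactly the nodes of $\widehat G$.

The nodes of $\widehat U_L$ and $\widehat U_R$ are $O(mK\mu)$-close to those of
$U_L'$ and $U_R'$ by Lemma~\ref{lem:interleave}, and the weights differ by
factors $1+O(\eta)$. Lemma~\ref{lem:inverse} bounds both
$\dist(\widehat U_L,U_L')$ and $\dist(\widehat U_R,U_R')$ by $O(m\eta)$.
Lemma~\ref{lem:glue} then gives
\[
\dist\big(\widehat G,G(U_L',U_R',z,v)\big)=O(K\eta).
\]

It remains to compare $\widehat G$ with the stored output. The stored gaps have
relative error $O(\mu)$ and the stored end node, which is $O(K)$, has absolute
error $O(mK\mu)$. So the stored nodes are $O(mK\mu)$-close to the roots. Each
$1+x_i^2$ is computed with relative error $O(mK\mu)$, so \eqref{eq:weight} gives
the weights of $\widehat G$ with relative error $O(\eta)$. Another application
of Lemma~\ref{lem:inverse} gives $\dist(U',\widehat G)=O(m\eta)$, which
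completes the proof.
\end{proof}

\subsection{Strong backward stability}
Let $v_{\min}$ be the smallest subdiagonal entry of the input, and put
\[
\ell=\log(1/\mu)+\log\log(4/v_{\min}).
\]
Up to a constant factor, $\ell$ is at most the length of a floating-point word
that holds the input, significand and exponent together.

\begin{theorem}[Strong Backward Stability, Unitary Case]\label{thm:main}
Let $U$ be an unreduced unitary upper Hessenberg matrix of order $n\geq2$.
Suppose the $u_k$ are stored with absolute errors $O(\mu)$ and the $v_k^2$ with
relative errors $O(\mu)$, and that $n^7\mu$ is sufficiently small. Barring
overflow and underflow, the algorithm of Section~\ref{sec:complete} returns
nodes in gap form and weights that are exactly the spectral data of an unreduced
unitary upper Hessenberg matrix $U'$ with
\[
\dist(U,U')=O(n^4(\log n)^2\mu).
\]
It takes $O(n^2\ell)$ operations, none of which is a square root.
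\end{theorem}
\begin{proof}
Fix a pass, and assume for the moment that the input nodes of every merge lie in
$[-K,K]$. For a block $B$, let $\epsilon(B)$ be the distance between the exact
block and the matrix defined by its computed data. At a leaf, either the node or
its reciprocal has absolute error $O(n^2\mu)$, so $\epsilon(B)=O(n^2\mu)$. Since
$|1-z|\leq1$, formula \eqref{eq:glue} gives
\[
\dist\big(G(U_L',U_R',z,v),G(U_L,U_R,z,v)\big)
\leq\dist(U_L',U_L)+\dist(U_R',U_R).
\]
With Lemma~\ref{lem:merge}, a block of order $m$ therefore satisfies
\[
\epsilon(B)\leq\epsilon(B_L)+\epsilon(B_R)+O\big((m^2K^2+n^2K)\mu\big).
\]
There are $2n-1$ blocks, and the squares of their orders sum to $O(n^2)$. Hence
$\epsilon(B)=O(n^2K^2\mu)$ for every $B$. Since $K=O(n\log n)$, this is the
stated bound.

The assumption on the nodes follows by induction on the pass and, within a pass,
on the height. The bound just proved for a block uses the assumption only for
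its proper descendants. By the Bauer--Fike theorem it places the exact and
computed spectra of the block within Hausdorff distance $O(n^3K^2\mu)$. This is
a small multiple of $1/M$ because $n^7\mu$ is small. In pass $h$, both the exact
and the newly computed eigenvalues of a block of height less than $h$ are
therefore at distance at least $1/(4M)$ from $-\rho$. In particular the leaf
formulas do not divide by zero. As $|\cay(x)+1|=2/\sqrt{1+x^2}$, the nodes
satisfy $|x|\leq8M=K$.

To count the bisection steps, let $L=\log(1/(\mu v_{\min}))$ and call a positive
number \emph{moderate} if its logarithm is at most $n^{O(1)}L$ in absolute
value. The input of a merge defines matrices with subdiagonal entries at least
$v_{\min}/2$, so its gaps and weights are moderate by \eqref{eq:corner}. This
bound does not depend on the earlier merges. Each of the $m$ interleaving steps
reduces the smallest distance by at most a factor $\mu$. So the $g_i$ are
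moderate, and hence so are the $c_j$, the $\widehat\beta_j$ and
$|\widehat\alpha|$. If $p_j$ is the pole nearest to a computed root $x$, then
Theorem~\ref{thm:secular} gives
\[
\frac{\widehat\beta_j}{|p_j-x|}\leq|\widehat\alpha|
+\frac{2\sum_l\widehat\beta_l}{\min_ig_i},
\qquad
|p_j-x|\leq\frac{\sum_l\widehat\beta_l}{|\widehat\alpha|}.
\]
Thus all $|p_j-x_i|$, all $f_j^{(i)}$ and the ends of all brackets are moderate.
A bracket contains at most $n^{O(1)}L/\mu$ floating-point numbers, and bisection
takes $O(\ell)$ steps.

A merge of order $m$ thus costs $O(m^2\ell)$, and pass $h$ costs $O(n2^h\ell)$.
Choosing $\rho$ by binary search among the candidates costs $O(M\log M)$ per
pass. The total is $O(n^2\ell)$.
\end{proof}

The computed eigenvectors can be tied to the same matrix $U'$. Since the entries
of its eigenvector matrix $V'$ are not floating-point numbers, the statement is
that they are computed with a small forward error.

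\begin{corollary}[Eigenvectors]\label{cor:vectors}
Under the hypotheses of Theorem~\ref{thm:main}, $O(n^2)$ further operations,
now including square roots, give a matrix $\widetilde V$ in factored form with
$\|\widetilde V-V'\|=O(n^5\mu)$. The factors can be multiplied out in $O(n^3)$
operations with the same bound.
\end{corollary}
\begin{proof}
Consider a merge of the last pass, in the notation of Lemma~\ref{lem:merge}. The
eigenvector matrix of $\widehat G$ is
$(\widehat V_L\oplus\widehat V_R)\widehat C$, where $\widehat C$ is unitary. Its
columns are the vectors $(\widehat\gamma_j/(\kappa_j-\lambda_i))_j$, normalized
and divided by the phase of the first entry in \eqref{eq:vector}. We have
$|\widehat\gamma_j|^2=\nu\widehat c_j$, and the phase of $\widehat\gamma_j$ is
given by \eqref{eq:gamma} and \eqref{eq:corner}. Using \eqref{eq:chord} and the
computed $c_j$ and $z$, we obtain every entry of $\widehat C$ with complex
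relative error $O(K\eta)$, in $O(m^2)$ operations altogether. The resulting
matrix $\widetilde C$ is within $O(\sqrt m\,K\eta)$ of $\widehat C$.

By Lemma~\ref{lem:inverse}, the same bound holds for $\widehat V_L-V_L'$, for
$\widehat V_R-V_R'$, and for the difference between $V'$ and the eigenvector
matrix of $\widehat G$. Define recursively
$\widetilde V=(\widetilde V_L\oplus\widetilde V_R)\widetilde C$, with
$\widetilde V=1$ at the leaves. Its error exceeds the larger of the errors of
the two halves by $O(\sqrt m\,K\eta)$. This also covers the rounding error
$O(m^2\mu)$ of an explicit product. Summing along a branch of the tree gives
$O(n^{5/2}K^2\mu)=O(n^5\mu)$.
\end{proof}

\begin{theorem}[Strong Backward Stability, Tridiagonal Case]\label{thm:tri}
Let $T$ be an unreduced symmetric tridiagonal floating-point matrix of order
$n\geq2$ with $\|T\|\leq1$, and let $n^4\mu$ be sufficiently small. Barring
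overflow and underflow, the algorithm returns eigenvalues in gap form and
weights that are exactly those of an unreduced symmetric tridiagonal matrix $T'$
with
\[
\dist(T,T')=O(n^3\mu).
\]
It takes $O(n^2\ell)$ operations and no square roots.
Corollary~\ref{cor:vectors} holds for $T'$ with the bound $O(n^4\mu)$.
\end{theorem}
\begin{proof}
Tearing changes each diagonal entry at most twice. So the exact blocks have norm
at most $3$, the leaves have errors $O(\mu)$, and by induction we may take
$K=4$. In a merge of order $m$ we have $\alpha=1$ exactly, and
Theorem~\ref{thm:secular} makes the computed roots exact for coefficients
$\widehat c_j=c_j(1+O(m^2\mu))$. Define $C_L$, $C_R$, $\widehat T_L$ and
$\widehat T_R$ as in the proof of Lemma~\ref{lem:merge}. The roots are then the
eigenvalues of the tridiagonal matrix
\[
\widehat G=\widehat T_L\oplus\widehat T_R-\widehat y\,\widehat y^T,\qquad
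\widehat y=\sqrt{C_L}\,e_k-\sqrt{C_R}\,e_{k+1},
\]
where $C_L$ and $C_R$ are both $b_k(1+O(m^2\mu))$. The three applications of
Lemma~\ref{lem:inverse} now have $\delta=O(m\mu)$ and $\eta=O(m^2\mu)$. Each
merge therefore adds $O(m^3\mu)$ to the backward error and $O(m^{7/2}\mu)$ to
the error in the eigenvectors. Summing over the tree gives both bounds. The
operations are counted as in Theorem~\ref{thm:main}.
\end{proof}

\subsection{Structured backward error without gaps}
\label{sec:lower}
It remains to ask whether the gap form can be dispensed with. The example of
$W_{21}^+$ does not settle this, since an algorithm is free to return two
neighboring floating-point numbers for the close pair. The real obstruction
comes from pairs that are much farther apart than $\mu$, but whose distance
hardly responds to structured perturbations.

Fix $n\geq3$; constants may now depend on $n$. Let $\mathcal H$ be the class of
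all $n\times n$ unitary upper Hessenberg matrices, or the class of all real
symmetric tridiagonal ones. In the unitary case we identify an eigenvalue with
its argument. To \emph{shift} a matrix by $\theta$ means to multiply it by
$e^{i\theta}$ in the unitary case and to add $\theta I$ in the tridiagonal case.
Shifting is an isometry of $\mathcal H$.

\begin{lemma}[A Rigid Gap]\label{lem:rigid}
For small $b>0$ there are unreduced matrices $A_b\in\mathcal H$, depending
continuously on $b$, with exactly two eigenvalues that tend to $0$ as $b\to0$.
Their distance satisfies $g(b)\asymp b^{n-1}$. If $A'\in\mathcal H$ and
$\|A'-A_b\|\leq\epsilon\leq b^{2n-3}$, then each of the two eigenvalues moves by
$O(\epsilon)$, but their distance changes by only $O(\epsilon b^{n-2})$.
\end{lemma}
\begin{proof}
We use real coordinates $\theta_1,\ldots,\theta_n,v_1,\ldots,v_{n-1}$, allowing
the $v_k$ to have either sign. In the tridiagonal case they are the diagonal and
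off-diagonal entries. In the unitary case we put
$u_k=\sqrt{1-v_k^2}\,e^{i(\theta_1+\cdots+\theta_k)}$, with $v_n=0$. For $v=0$
the matrix is diagonal with eigenvalues $\theta_k$. We work near the point where
$v=0$, $\theta_1=\theta_n=0$, and the other $\theta_k$ equal $-1$.

Exactly two eigenvalues $\xi_1,\xi_2$ are near $0$. Their power sums are contour
integrals of the resolvent, so $D=(\xi_2-\xi_1)^2$ is real analytic. For $v=0$
it equals $(\theta_n-\theta_1)^2$. Let $y$ denote all coordinates except
$\theta_n$. By the implicit function theorem, $\partial D/\partial\theta_n=0$
has a locally unique analytic solution $\theta_n=\Theta(y)$. Put
$D_*(y)=D(y,\Theta(y))\geq0$.

If $v_k=0$, the matrix splits into two blocks, each with one eigenvalue near
$0$. The first does not depend on $\theta_n$, and the second has derivative $1$
with respect to $\theta_n$ at the base point. So they coincide for some small
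$\theta_n$. There $D$ attains its minimum value $0$, which forces
$\theta_n=\Theta(y)$. Thus $D_*$ vanishes on each hyperplane $v_k=0$, and it
does so to second order because it is nonnegative. Its power series therefore
factors as
\[
D_*(y)=(v_1\cdots v_{n-1})^2\,\Psi(y)
\]
with $\Psi$ analytic. By \eqref{eq:corner}, $\Psi$ is bounded below by a
positive constant when all $v_k>0$.

Define $A_b$ by setting all $v_k=b$, leaving $\theta_1,\ldots,\theta_{n-1}$ at
their base values, and taking $\theta_n=\Theta(y)$. Then
$g(b)=\sqrt{D_*}\asymp b^{n-1}$, and the gradient of $D$ at this point is
$(\nabla D_*,0)=O(b^{2n-3})$.

A diagonal unitary similarity makes the subdiagonal of $A'$ nonnegative without
changing its eigenvalues, its diagonal or its leading principal minors. Its
coordinates are then within $O(\epsilon)$ of those of $A_b$. The second
derivatives of $D$ are bounded independently of $b$, so $D$ changes by
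$O(\epsilon b^{2n-3}+\epsilon^2)=O(\epsilon b^{2n-3})$. The new distance $g'$
thus satisfies
\[
|g'-g(b)|\leq\frac{|g'^2-g(b)^2|}{g(b)}=O(\epsilon b^{n-2}).
\]
The bound on the individual eigenvalues follows from this and the analyticity of
$\xi_1+\xi_2$.
\end{proof}

For a set $S$ of real numbers, let $E(A,S)$ be the infimum of $\|A-A'\|$ over
all $A'\in\mathcal H$ whose eigenvalues lie in $S$. It is a lower bound for the
structured backward error of any algorithm that returns elements of $S$,
whatever its cost or internal precision.

\begin{theorem}[Impossibility for Individually Stored
Eigenvalues]\label{thm:lower}
For each $n\geq3$ there is $c_n>0$ such that the following hold for both classes
$\mathcal H$, for all sufficiently small $\mu$ and sufficiently large $N$.
\begin{enumerate}
\item[(i)] If all points of $S\cap[\frac12,\frac32]$ are integer multiples of
$\mu$, there is an unreduced $A\in\mathcal H$ with $\|A\|\leq2$ and
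\[
E(A,S)\geq c_n\,\mu^{(2n-3)/(3n-5)}.
\]
\item[(ii)] If $S\cap[\frac12,\frac32]$ has at most $N$ points, there is an
unreduced $A\in\mathcal H$ with $\|A\|\leq2$ and
\[
E(A,S)\geq c_n\,N^{-(4n-6)/(5n-8)}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
All matrices below are shifts of some $A_b$. In the unitary case a diagonal
similarity, which does not affect $E$, makes their subdiagonals positive again.

For (i), let $b_0=\mu^{1/(3n-5)}$. Since $n\geq3$, we have $g(b_0)/\mu\to\infty$.
By continuity there is $b$ such that $g(b)$ lies in $[g(b_0)/2,g(b_0)]$ and is
an odd multiple of $\mu/2$. Then $b\asymp b_0$. Let $A$ be $A_b$ shifted by $1$,
and suppose that $A'\in\mathcal H$ has its eigenvalues in $S$ and
$\epsilon=\|A-A'\|\leq b^{2n-3}$. The distance of the pair must have changed by
at least $\mu/2$, so Lemma~\ref{lem:rigid} gives $\mu=O(\epsilon b^{n-2})$.
Whether or not $\epsilon\leq b^{2n-3}$, it follows that
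$\epsilon\geq c_nb_0^{2n-3}$.

For (ii), let $b_0=N^{-2/(5n-8)}$ and $\tau=g(b_0)/2$. Some interval
$J=[s,s+5\tau]$ in $[\frac12,\frac32]$ contains at most $10N\tau$ points of $S$.
For every $(\xi,g)$ in the square $[s+\tau,s+2\tau]\times[\tau,2\tau]$ there is
a shifted $A_b$, with $b\asymp b_0$, whose pair of eigenvalues is $\xi$ and
$\xi+g$. Suppose all these matrices have $E(A,S)<\epsilon=c\,b_0^{2n-3}$ for a
small constant $c$. Since $\epsilon/\tau\to0$, the perturbed pairs lie in
$S\cap J$. By Lemma~\ref{lem:rigid}, one pair from $S\cap J$ serves only the
points $(\xi,g)$ in a rectangle with sides $O(\epsilon)$ and
$O(\epsilon b_0^{n-2})$. These rectangles cover the square, so
\[
\tau^2=O\big((N\tau)^2\epsilon^2b_0^{n-2}\big)=O(c^2\tau^2).
\]
This is false for small $c$.
\end{proof}

Both exponents are less than one, and they decrease to $2/3$ and $4/5$. Rounding
the parameters of $A$ changes $E(A,S)$ by only $O(\mu)$, so the bounds with
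$N=O(1/\mu)$ also hold for floating-point input. Part (i) applies whenever real
eigenvalues, or the arguments of unimodular ones, are returned as floating-point
numbers. Part (ii) applies to every fixed format that stores each eigenvalue
separately. In particular it applies to complex floating-point numbers of
modulus $1+O(\mu)$, even if they are afterwards projected onto the circle,
because only $O(1/\mu)$ of them have an argument in $[\frac12,\frac32]$. This
includes the output of the core-chasing algorithms in \cite{amvw,source}.

For tridiagonal matrices and floating-point $S$, the exponent in (i) cannot be
lowered below $1/2$. Add independent random numbers, uniform on
$[-\epsilon,\epsilon]$, to the diagonal of an unreduced $T$ of norm $O(1)$.
Minami's estimate \cite{minami,graf} says that an interval $J$ then contains two
or more eigenvalues with probability $O((n|J|/\epsilon)^2)$. The new eigenvalues
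lie in $n$ fixed intervals of length $2\epsilon$, so a union bound shows that
with positive probability all gaps exceed a small multiple of $\epsilon$.
Rounding these eigenvalues and keeping the weights changes the matrix by
$O(\mu/\epsilon)$, by Lemma~\ref{lem:inverse}. Taking $\epsilon=\sqrt\mu$ gives
$E(T,S)=O(\sqrt\mu)$.

\section{Conclusions}
\label{sec:conclusions}

Whether the unitary Hessenberg and symmetric tridiagonal eigenproblems can be
solved in a strongly backward stable way depends on the format of the answer.
For fixed $n\geq3$, a structured backward error $\epsilon$ requires at least
$\frac{3n-5}{2n-3}\log(1/\epsilon)-O_n(1)$ significant bits in the worst case if
the eigenvalues or their arguments are returned as floating-point numbers. In
gap form, and given enough exponent range, $\log(1/\epsilon)+O(\log n)$
significant bits suffice for both the output and the computation. The gaps and
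weights are obtained without square roots and are exact for one nearby matrix of
the same structure.

The powers of $n$ in our bounds are worst-case estimates that we have not tried
to minimize, and bisection was chosen for its simple analysis. The algorithm has
not been implemented, and we make no claim about its speed relative to core
chasing. The exact exponent for individually stored eigenvalues remains open;
for tridiagonal matrices and floating-point output it lies between $1/2$ and
$(2n-3)/(3n-5)$.

\end{document}
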